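\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\gr}{{\mathcal G}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\frt}{{\mathfrak T}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pro}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

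\begin{document}

\title{Quantum capacity of arbitrarily varying quantum channels: a short proof with deterministic codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider entanglement transmission between finite-dimensional systems when an adversary selects, for each channel use, a member of a given finite or infinite set of quantum channels. Ahlswede, Bjelakovi\'c, Boche and N\"otzel found a regularized formula for the capacity of this model with common randomness. They showed that deterministic codes attain it whenever such codes can carry classical messages at a positive rate.

We give a short proof of their theorem from textbook facts. The deterministic codes are constructed directly, without a coding theorem for compound channels, robustification, or elimination of common randomness. The condition on classical messages is never used and the encoders are isometries. Thus the deterministic and random entanglement transmission capacities of this model always coincide, as those authors conjectured.
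\end{abstract}

\tableofcontents

\section{Introduction}

A code designed for one particular channel may fail when the noise is under the control of an opponent. The arbitrarily varying quantum channel (AVQC) is a basic model of this situation. A set $\fri=\{\cn_s\}_{s\in\bS}$ of channels is given, and sender and receiver agree on a code of block length $l$. An adversary inspects the code and then decides which product $\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$ acts. The code has to preserve entanglement whatever this decision is.

The main theorem of Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn}, the quantum Ahlswede dichotomy, makes two assertions.

\textbf{First}, with common randomness the capacity is the regularized coherent information, taken in the worst case over the convex hull of $\fri$.

\textbf{Second}, either the deterministic capacity for classical messages vanishes, or the same entanglement transmission rates can be reached without common randomness.

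We prove both by showing that deterministic codes reach the regularized coherent information for every $\fri$, and that random codes cannot exceed it. The direct part has two steps.

The first step turns a projection that is typical for many channels into one code for all of them. The code comes from a Gaussian vector, and its error is bounded in terms of quadratic forms in that vector. Such forms have exponential tails. A union bound over a fine net of the adversary's choices therefore costs only a polynomial factor in the code dimension.

The second step constructs the projection by means of Chebyshev's inequality. It uses polynomially many permutations of the channel uses. Their label is placed in a reference system, which serves only to define the code. Sender and receiver never have to agree on a permutation, and the price is again a polynomial factor.

\subsection{Related Work}

Classical arbitrarily varying channels go back to Blackwell, Breiman and Thomasian \cite{bbt}. Ahlswede proved the dichotomy for them with his elimination technique \cite{ahl-elim}, and later introduced robustification, which converts compound codes into random codes by permuting the channel uses \cite{ahl-rob}. Csisz\'ar and Narayan \cite{cn} constructed deterministic codes for non-symmetrizable channels directly, by concentration and a union bound over state sequences.

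The proof in \cite{abbn} starts from the coding theorem for compound quantum channels \cite{bbn} and sharpens it to exponentially small error. It then encloses a slightly depolarized copy of $\conv(\fri)$ in a polytope, applies robustification, reduces the common randomness, and transmits what remains with a classical code. Its converse rests on the compound converse and on a continuity estimate that is uniform in the block length.

The shortest later treatment known to us is that of Boche, Deppe, N\"otzel and Winter \cite{bdnw}, which builds on \cite{kmwy} and also covers finite-dimensional quantum jammers. It uses a de Finetti reduction \cite{ckr} and a matrix tail bound. It still takes the compound theorem, with superpolynomially small error, as an input, and still sends a random seed through the channel. Cao, Yao and Berta \cite{cyb} replaced the de Finetti reduction by a minimax argument for assisted transmission of classical messages. The proof below takes no coding theorem as an input, not even the one for a single memoryless channel.

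Equality of the deterministic and random entanglement transmission capacities was conjectured in \cite{abbn} and discussed further in \cite{bn}. Whether isometric encoders suffice was also asked in \cite{abbn}. We are not aware of an earlier answer to either question.

Most of our ingredients have a history. Random codes that approximately satisfy the Knill--Laflamme conditions \cite{kl} underlie Klesse's proof of the quantum coding theorem \cite{klesse}, and Gaussian codes were analyzed by Hayden, Shor and Winter \cite{hsw}. Our decoder is the transpose channel \cite{bk} of a space of errors, in polar form. Ma, Tan and Wright \cite{mtw} showed that Haar random codes correct suitable error spaces because the map sending a logical state and an error to the corrupted codeword is nearly isometric. Universal decoding of error sets is studied in \cite{eab}.

Closest to our direct part is the work of Rizzo, Girardi, Lami, Eisert and Leone \cite{rizzo}, who reprove the compound theorem by Schur--Weyl duality. They too use a channel-independent error space, a Gram matrix estimate and polar recovery, and they handle correlated sources through two-position marginals.

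Among the smaller tools, Lemma \ref{lem:gauss} is a form of the Hanson--Wright inequality \cite{hw}. Tests are merged by thresholding their sum as in \cite{hlm}, small sample spaces are obtained as in \cite{km}, and sampling with and without replacement are compared as in \cite{df}. The net of channels is the one used in \cite{abbn}, and the dimension count in the converse is familiar from \cite{ckr}. What we believe to be new is the use of quadratic forms to obtain one quantum code for all state sequences, together with the placement of the permutations in the reference system.

\subsection{Outline}

Section \ref{sec:notation} fixes notation and lists the standard facts we need. Section \ref{sec:main} defines the capacities and states the theorem. The converse is proved in Section \ref{sec:converse}. Sections \ref{sec:oneshot} and \ref{sec:typical} contain the two steps of the direct part.

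\section{Notation and conventions}\label{sec:notation}

We work with finite-dimensional complex Hilbert spaces. The states on $\hr$ form the set $\cs(\hr)$, and $\pi_\hr$ is the maximally mixed state. We write $\B(\hr,\kr)$ for the linear operators from $\hr$ to $\kr$ and $\mathcal C(\hr,\kr)$ for the channels, that is, the completely positive trace preserving maps. Every such channel has a Kraus representation with at most $\dim\hr\dim\kr$ operators.

The operator, trace, Hilbert--Schmidt and diamond norms are $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\lozenge$. We put $|Y|:=(Y^*Y)^{1/2}$. For self-adjoint $X$, symbols such as $\{X\ge u\}$ denote spectral projections. The logarithm $\log$ has base two and $\ln$ has base $e$.

Given an orthonormal basis $(e_i)$ of a reference space $\gr$, we associate with $T\in\B(\gr,\kr)$ the vector $|T\rangle:=\sum_iTe_i\otimes e_i\in\kr\otimes\gr$. This identification is unitary for the Hilbert--Schmidt inner product, and
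\begin{equation}\label{eq:vec}
(A\otimes\idn)|T\rangle=|AT\rangle,\qquad \tr_\gr\pro T=TT^*.
\end{equation}
Let $\phi_\fr:=|\idn_\fr\rangle/\sqrt{\dim\fr}$. For $\fr\subset\fr'$ and $\Lambda\in\mathcal C(\fr,\fr')$ the entanglement fidelity is
\begin{equation}
F_e(\pi_\fr,\Lambda):=\langle\phi_\fr,(\Lambda\otimes\id)(\pro{\phi_\fr})\phi_\fr\rangle .
\end{equation}
With $S$ the von Neumann entropy, $\psi$ any purification of $\rho\in\cs(\hr)$ and $\hat\cn$ a channel complementary to $\cn\in\mathcal C(\hr,\kr)$, the coherent information is
\begin{equation}\label{eq:ic}
I_c(\rho,\cn):=S(\cn(\rho))-S\big((\cn\otimes\id)(\pro\psi)\big)=S(\cn(\rho))-S(\hat\cn(\rho)).
\end{equation}
It is continuous, vanishes for pure $\rho$, and is at most $\log\dim\hr$. We also use the following textbook facts \cite{watrous,webster}.
\begin{itemize}
\item[F1] The relative entropy $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ does not increase under measurements.
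\item[F2] For a mixture of $N$ states, $0\le S(\sum_jw_j\sigma_j)-\sum_jw_jS(\sigma_j)\le\log N$.
\item[F3] (Carath\'eodory) A point in the convex hull of $X\subset\rr^N$ is a convex combination of at most $N+1$ points of $X$. If $X$ is compact, so is its convex hull.
\end{itemize}

\section{Basic definitions and main result}\label{sec:main}

An AVQC is specified by a non-empty set $\fri=\{\cn_s\}_{s\in\bS}\subset\mathcal C(\hr,\kr)$ of any cardinality. For $s^l\in\bS^l$ let $\cn_{s^l}:=\cn_{s_1}\otimes\dots\otimes\cn_{s_l}$. The set $\fri$ lies in the real vector space of Hermiticity preserving maps, whose dimension is
\begin{equation}
d:=(\dim\hr\dim\kr)^2 .
\end{equation}
Codes and capacities are those of \cite{abbn}.

\begin{definition}\label{def:code}
Let $\fr\subset\fr'$ be Hilbert spaces with $\dim\fr=k$. An $(l,k)$-random code is a probability measure $\mu$ on the pairs $(\cP,\crr)\in\mathcal C(\fr,\hr^{\otimes l})\times\mathcal C(\kr^{\otimes l},\fr')$, defined on a sigma-algebra for which singletons and the integrands below are measurable. Its error is
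\begin{equation}
1-\inf_{s^l\in\bS^l}\int F_e(\pi_\fr,\crr\circ\cn_{s^l}\circ\cP)\,d\mu(\cP,\crr).
\end{equation}
The code is deterministic if $\mu$ is concentrated on a single pair.
\end{definition}

\begin{definition}
A rate $R\ge0$ is achievable if there are $(l,k_l)$-random codes, $l\in\nn$, whose errors tend to zero and for which $\liminf_l\frac1l\log k_l\ge R$. The supremum of the achievable rates is $\A_{\textup{random}}(\fri)$. Admitting only deterministic codes defines $\A_{\textup{det}}(\fri)$.
\end{definition}

We abbreviate
\begin{equation}
I_l(\fri):=\max_{\rho\in\cs(\hr^{\otimes l})}\ \inf_{\cn\in\conv(\fri)}I_c(\rho,\cn^{\otimes l})\ \ge0 .
\end{equation}
The maximum exists because an infimum of continuous functions is upper semicontinuous.

\begin{theorem}\label{thm:main}
For every AVQC $\fri\subset\mathcal C(\hr,\kr)$, finite or infinite, with $\hr$ and $\kr$ finite-dimensional, the limit below exists and
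\begin{equation}\label{eq:main}
\A_{\textup{det}}(\fri)=\A_{\textup{random}}(\fri)=\lim_{l\to\infty}\frac1l\max_{\rho\in\cs(\hr^{\otimes l})}\ \inf_{\cn\in\conv(\fri)}I_c(\rho,\cn^{\otimes l}).
\end{equation}
The value of $\A_{\textup{det}}(\fri)$ is unchanged if the encoders are required to be isometric.
\end{theorem}

\begin{proof}
Theorem \ref{thm:converse} gives the first inequality and Corollary \ref{cor:direct} the third in
\begin{equation}
\A_{\textup{random}}(\fri)\le\liminf_{l\to\infty}\frac{I_l(\fri)}l\le\sup_{m\in\nn}\frac{I_m(\fri)}m\le\A_{\textup{det}}(\fri)\le\A_{\textup{random}}(\fri).
\end{equation}
The other two are trivial, so equality holds throughout and the limit exists. The codes of Corollary \ref{cor:direct} have isometric encoders.
\end{proof}

Theorem \ref{thm:main} contains the dichotomy of \cite{abbn}. The first part of the dichotomy is the second equality in (\ref{eq:main}). The second part states that $C_{\textup{det}}(\fri)=0$ or $\A_{\textup{det}}(\fri)=\A_{\textup{random}}(\fri)$, where $C_{\textup{det}}$ is the deterministic capacity for classical messages under the average error criterion. By (\ref{eq:main}) the latter alternative always holds.

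\section{Proof of the converse part}\label{sec:converse}

From a random code we must extract one input state that is good for all of $\conv(\fri)$. The fidelity for $\cn^{\otimes l}$ is a polynomial in $\cn$, so polynomially many codes reproduce the performance of the random code. We mix their input states.

\begin{theorem}[Converse]\label{thm:converse}
If there is an $(l,k)$-random code for $\fri$ with error $\eps$, then
\begin{equation}
(1-2\eps)\log k\le I_l(\fri)+d\log(l+1)+2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mu$ be the code. For $\cn\in\conv(\fri)$ the channel $\cn^{\otimes l}$ is a finite convex combination of channels $\cn_{s^l}$. Hence
\begin{equation}
f(\cn):=\int F_e(\pi_\fr,\crr\circ\cn^{\otimes l}\circ\cP)\,d\mu(\cP,\crr)\ge1-\eps .
\end{equation}
For a unit vector $\psi\in\hr^{\otimes l}\otimes\fr$ and $\crr\in\mathcal C(\kr^{\otimes l},\fr')$ define a function on $\conv(\fri)$ by
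\begin{equation}
f_{\psi,\crr}(\cn):=\langle\phi_\fr,((\crr\circ\cn^{\otimes l})\otimes\id)(\pro\psi)\phi_\fr\rangle .
\end{equation}
These functions are restrictions of real polynomials of degree at most $l$ in $d$ variables. They form a compact subset of a function space of dimension at most $(l+1)^d$, so their convex hull is compact.

The spectral decomposition of $(\cP\otimes\id)(\pro{\phi_\fr})$ shows that, for each pair $(\cP,\crr)$, the integrand defining $f$ belongs to this convex hull. So does the average $f$. (Point evaluations span the dual of the function space, so the measurability in Definition \ref{def:code} suffices.) By F3,
\begin{equation}
f=\sum_{j=1}^Nw_jf_{\psi_j,\crr_j},\qquad N\le2(l+1)^d,
\end{equation}
with a probability vector $(w_j)$. Put $\rho_j:=\tr_\fr\pro{\psi_j}$ and $\rho:=\sum_jw_j\rho_j$.

Fix $\cn\in\conv(\fri)$ and $j$, and let $\omega:=(\cn^{\otimes l}\otimes\id)(\pro{\psi_j})$ and $\omega':=\tr_\fr\omega$. Consider the test that applies $\crr_j$ and then projects onto $\phi_\fr$. It accepts $\omega$ with probability $a:=f_{\psi_j,\crr_j}(\cn)$, and $\omega'\otimes\pi_\fr$ with probability at most $k^{-2}$. Since the binary entropy is at most $1$, F1 gives
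\begin{equation}
I_c(\rho_j,\cn^{\otimes l})+\log k=D(\omega\|\omega'\otimes\pi_\fr)\ge2a\log k-1 .
\end{equation}
Applying F2 to both entropies on the right of (\ref{eq:ic}), we obtain
\begin{equation}
I_c(\rho,\cn^{\otimes l})\ge\sum_jw_jI_c(\rho_j,\cn^{\otimes l})-\log N\ge(2f(\cn)-1)\log k-1-\log N .
\end{equation}
The state $\rho$ does not depend on $\cn$, and the theorem follows.
\end{proof}

\section{Achievability of entanglement transmission rate I: One code for many channels}\label{sec:oneshot}

This section concerns a single channel use. It will be applied with $\hr^{\otimes l},\kr^{\otimes l}$ in place of $\hr,\kr$. The essential feature of the following theorem is that the number of channels enters only through its logarithm.

\begin{theorem}[Codes from projections]\label{thm:oneshot}
Let $\frt\subset\mathcal C(\hr,\kr)$ be finite and non-empty, $\psi\in\hr\otimes\gr$ a unit vector, and $\Pi$ an orthogonal projection on $\kr\otimes\gr$. Suppose that, for some $\lambda,\eps\in(0,1)$,
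\begin{equation}\label{eq:hyp}
\tr_\gr\Pi\le\lambda\idn_\kr,\qquad\tr\big(\Pi\,(\cn\otimes\id)(\pro\psi)\big)\ge1-\eps\quad\forall\cn\in\frt .
\end{equation}
Put $t:=2\ln\big(12|\frt|(\dim\hr\dim\kr)^3\big)$ and let $\fr=\cc^k$ with $t^2\le k\le\dim\hr$. Then there are an isometric encoder $\cP\in\mathcal C(\fr,\hr)$ and a decoder $\crr\in\mathcal C(\kr,\fr)$ with
\begin{equation}
F_e(\pi_\fr,\crr\circ\cn\circ\cP)\ge1-4\big(t\sqrt{k\lambda}+3\sqrt\eps\big)^2\qquad\forall\cn\in\frt .
\end{equation}
\end{theorem}

The only random selection in the construction is made in the next lemma.

\begin{lemma}\label{lem:gauss}
For any operators $M_1,\dots,M_N$ on a Hilbert space there is a vector $g$ with
\begin{equation}
|\langle g,M_jg\rangle-\tr M_j|\le2\ln(6N)\,\|M_j\|_2\qquad(j=1,\dots,N).
\end{equation}
\end{lemma}

\begin{proof}
Let $g$ be a standard complex Gaussian vector, and let $M$ be self-adjoint with $\|M\|_2=1$ and eigenvalues $\mu_a$. Then $X:=\langle g,Mg\rangle-\tr M=\sum_a\mu_a(\xi_a-1)$, with independent exponential variables $\xi_a$ of mean one. For $|x|\le\frac12$ we have $\mathbb E\,e^{x(\xi_a-1)}=e^{-x}/(1-x)\le e^{x^2}$. Thus $\mathbb E\,e^{\pm X/2}\le e^{1/4}$, and by Markov's inequality
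\begin{equation}
\mathbb P\big(|X|>2\ln(6N)\big)\le\frac{2e^{1/4}}{6N}<\frac1{2N}.
\end{equation}
Write $M_j=M_j'+iM_j''$ with self-adjoint $M_j',M_j''$. By scaling and a union bound, some $g$ satisfies the asserted inequality for all $2N$ operators $M_j',M_j''$. It then satisfies it for each $M_j$, because $\|M_j\|_2^2=\|M_j'\|_2^2+\|M_j''\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneshot}]
Write $\psi=|L\rangle$ with $L\in\B(\gr,\hr)$. The range of $\Pi$ corresponds to a subspace $\E\subset\B(\gr,\kr)$, which we regard as the space of errors to be corrected. Let $(E_\beta)$ be an orthonormal basis of $\E$. By (\ref{eq:vec}) and (\ref{eq:hyp}),
\begin{equation}\label{eq:errors}
\sum_\beta E_\beta E_\beta^*\le\lambda\idn_\kr .
\end{equation}
Taking the trace shows that $\dim\E\le\dim\kr$.

For each $\cn\in\frt$ choose at most $\dim\hr\dim\kr$ Kraus operators $A_\alpha$ and split
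\begin{equation}
A_\alpha L=T_\alpha+Z_\alpha,\qquad T_\alpha\in\E,\quad Z_\alpha\perp\E .
\end{equation}
We suppress the dependence of these operators on $\cn$. Since $(\cn\otimes\id)(\pro\psi)=\sum_\alpha\pro{A_\alpha L}$, assumption (\ref{eq:hyp}) says that
\begin{equation}\label{eq:split}
1-\sum_\alpha\|T_\alpha\|_2^2=\sum_\alpha\|Z_\alpha\|_2^2\le\eps .
\end{equation}

\textbf{A. Selection of the code.} Let $e_1,\dots,e_k$ be the standard basis of $\fr$. Apply Lemma \ref{lem:gauss} on $\fr\otimes\gr$ to the operators
\begin{equation}
|e_i\rangle\langle e_j|\otimes E_\beta^*T_\alpha\qquad\text{and}\qquad\idn_\fr\otimes\sum_\alpha Z_\alpha^*Z_\alpha ,
\end{equation}
for all $\cn\in\frt$ and all $i,j,\alpha,\beta$. There are at most $2|\frt|(\dim\hr\dim\kr)^3$ of them. Write the resulting vector as $g=\sum_je_j\otimes Ge_j$ with $G\in\B(\fr,\gr)$. Then, for every $\cn\in\frt$,
\begin{align}
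\big|\langle E_\beta Ge_i,T_\alpha Ge_j\rangle-\delta_{ij}\tr(E_\beta^*T_\alpha)\big|&\le t\,\|E_\beta^*T_\alpha\|_2,\label{eq:entries}\\
\sum_\alpha\|Z_\alpha G\|_2^2&\le k\eps+t\sqrt k\,\eps\le2k\eps .\label{eq:rest}
\end{align}
In (\ref{eq:rest}) we used that the positive operator $\sum_\alpha Z_\alpha^*Z_\alpha$ has trace, and hence Hilbert--Schmidt norm, at most $\eps$. The operator $V:=LG\in\B(\fr,\hr)$ will serve as a provisional encoder.

\textbf{B. The decoder.} Define
\begin{equation}
Y:\fr\otimes\E\to\kr,\qquad Y(x\otimes E):=EGx .
\end{equation}
For a vector $c$ in any Hilbert space, let $\iota_c$ be the map $x\mapsto x\otimes c$ on $\fr$. The left-hand sides of (\ref{eq:entries}) are the moduli of the matrix entries of $(Y^*Y-\idn)\iota_{T_\alpha}$. Summing their squares and using (\ref{eq:errors}) and (\ref{eq:split}), we find
\begin{equation}\label{eq:gram}
\sum_\alpha\|(Y^*Y-\idn)\iota_{T_\alpha}\|_2^2\le t^2k^2\sum_{\alpha,\beta}\tr(T_\alpha^*E_\beta E_\beta^*T_\alpha)\le t^2k^2\lambda .
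\end{equation}
The rule $Yv\mapsto|Y|v$ defines an isometry on the range of $Y$. Extend it to an isometry $U:\kr\to\fr\otimes\E'$, where $\E':=\E\oplus\kr$, and put
\begin{equation}
\crr(b):=\tr_{\E'}(UbU^*).
\end{equation}
This channel does not depend on $\cn$.

Now fix $\cn\in\frt$. From $T_\alpha G=Y\iota_{T_\alpha}$ and $UY=|Y|$ we get
\begin{equation}\label{eq:identity}
UA_\alpha V-\iota_{T_\alpha}=(|Y|-\idn)\iota_{T_\alpha}+UZ_\alpha G .
\end{equation}
Let $(h_\alpha)$ be an orthonormal basis of a further space $\E''$, and set
\begin{equation}
Jx:=\sum_\alpha UA_\alpha x\otimes h_\alpha,\qquad c':=\sum_\alpha T_\alpha\otimes h_\alpha\in\E'\otimes\E''.
\end{equation}
Then $J:\hr\to\fr\otimes\E'\otimes\E''$ is a Stinespring isometry of $\crr\circ\cn$. Since $(|Y|-\idn)^2\le(Y^*Y-\idn)^2$, the triangle inequality together with (\ref{eq:rest}), (\ref{eq:gram}) and (\ref{eq:identity}) gives
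\begin{equation}
\|JV-\iota_{c'}\|_2\le tk\sqrt\lambda+\sqrt{2k\eps}.
\end{equation}
By (\ref{eq:split}), the unit vector $c:=c'/\|c'\|$ is within distance $\eps$ of $c'$, so $\|\iota_c-\iota_{c'}\|_2\le\sqrt k\,\eps$. Therefore
\begin{equation}\label{eq:close}
\|JV-\iota_c\|_2\le\sqrt k\,\delta,\qquad\delta:=t\sqrt{k\lambda}+3\sqrt\eps .
\end{equation}

\textbf{C. The encoder.} As $k\le\dim\hr$, there is a polar decomposition $V=W|V|$ with an isometry $W:\fr\to\hr$. Put $\cP(a):=WaW^*$, which again does not depend on $\cn$. The operator $\iota_c^*JW$ is a contraction, so $\operatorname{Re}\tr(\iota_c^*JV)\le\tr|V|$. Consequently
\begin{equation}
\|JW-JV\|_2^2=k+\|V\|_2^2-2\tr|V|\le\|JV-\iota_c\|_2^2 ,
\end{equation}
and (\ref{eq:close}) yields $\|JW-\iota_c\|_2\le2\sqrt k\,\delta$.

The vector $|JW\rangle/\sqrt k$ purifies $((\crr\circ\cn\circ\cP)\otimes\id)(\pro{\phi_\fr})$. After reordering tensor factors, $1-F_e(\pi_\fr,\crr\circ\cn\circ\cP)$ is its squared distance from the subspace $\phi_\fr\otimes\E'\otimes\E''$. This subspace contains $|\iota_c\rangle/\sqrt k=\phi_\fr\otimes c$, so the squared distance is at most $4\delta^2$.
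\end{proof}

\section{Achievability of entanglement transmission rate II: A common typical projection}\label{sec:typical}

It remains to satisfy (\ref{eq:hyp}) for all channels $\cn_{s^l}$ at once.

\begin{theorem}[Common typical projection]\label{thm:typical}
Let $\fri$ be an AVQC, $m\in\nn$ and $r<I_m(\fri)$. There is a constant $C>0$ with the following property. For every $n\ge2$ and $l=nm$ there are a Hilbert space $\gr$, a unit vector $\psi\in\hr^{\otimes l}\otimes\gr$ and an orthogonal projection $\Pi$ on $\kr^{\otimes l}\otimes\gr$ such that
\begin{align}
\tr_\gr\Pi&\le C\,l^{4m+1}2^{-nr}\idn,\label{eq:small}\\
\tr\big(\Pi\,(\cn_{s^l}\otimes\id)(\pro\psi)\big)&\ge1-C/n\qquad\forall s^l\in\bS^l.\label{eq:likely}
\end{align}
\end{theorem}

We divide the $l$ positions into $n$ consecutive blocks of length $m$. After a random permutation, any two blocks see nearly independent copies of $\bar\cn^{\otimes m}$, where $\bar\cn$ is the average of the channels chosen by the adversary. This suffices for the weak law of large numbers, which is all that typical projections require.

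\begin{proof}
Let $\varphi\in\hr^{\otimes m}\otimes\gr_0$ purify a state attaining $I_m(\fri)$, and let $\gamma:=(I_m(\fri)-r)/4$. For a state $\tau$ on $\kr^{\otimes m}\otimes\gr_0$ write $\tau':=\tr_{\gr_0}\tau$. Let $\mathfrak S$ be the closure of the set of states $(\cn^{\otimes m}\otimes\id)(\pro\varphi)$ with $\cn\in\conv(\fri)$. It is compact, and
\begin{equation}\label{eq:gap}
S(\tau')-S(\tau)\ge r+4\gamma\qquad\forall\tau\in\mathfrak S .
\end{equation}

\textbf{A. Finitely many tests.} For an invertible state $\sigma$ on $\kr^{\otimes m}\otimes\gr_0$ and $u\in\rr$, the conditions
\begin{equation}\label{eq:open}
\tr(\tau\log\sigma)>u+r+\gamma,\qquad\tr(\tau'\log\sigma')<u-\gamma
\end{equation}
define an open set of states $\tau$. These sets cover $\mathfrak S$. Indeed, given $\tau\in\mathfrak S$, take $u=2\gamma-S(\tau')$ and $\sigma=(1-\eta)\tau+\eta\pi_{\kr^{\otimes m}\otimes\gr_0}$. As $\eta\searrow0$, the two traces tend to $-S(\tau)$ and $-S(\tau')$, so (\ref{eq:gap}) implies (\ref{eq:open}) for small $\eta$.

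Fix a finite subcover, given by pairs $(\sigma_j,u_j)$ with $j=1,\dots,\nu$. Let $\kappa$ bound all the norms $\|\log\sigma_j\|$ and $\|\log\sigma_j'\|$. None of these choices depends on $n$. Define
\begin{equation}
P_j:=\{\sigma_j^{\otimes n}\ge2^{n(u_j+r)}\},\qquad Q_j:=\{(\sigma_j')^{\otimes n}\le2^{nu_j}\},
\end{equation}
where $Q_j$ acts on $\kr^{\otimes l}$ and is identified with $Q_j\otimes\idn$ when necessary. Then
\begin{equation}\label{eq:ptrace}
\tr_{\gr_0^{\otimes n}}(Q_jP_jQ_j)\le2^{-n(u_j+r)}Q_j(\sigma_j')^{\otimes n}Q_j\le2^{-nr}\idn .
\end{equation}

\textbf{B. Merging the tests.} Put $\Sigma:=\sum_jQ_jP_jQ_j$ and $\Pi_0:=\{\Sigma>1/n\}$. From $\Pi_0\le n\Sigma$ and (\ref{eq:ptrace}),
\begin{equation}\label{eq:pi0}
\tr_{\gr_0^{\otimes n}}\Pi_0\le n\nu2^{-nr}\idn .
\end{equation}
Moreover $\|(\idn-\Pi_0)Q_jP_j\|^2\le\|(\idn-\Pi_0)\Sigma(\idn-\Pi_0)\|\le1/n$. Inserting
\begin{equation}
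\idn=(\idn-Q_j)+Q_j(\idn-P_j)+Q_jP_j
\end{equation}
between $\idn-\Pi_0$ and $\sqrt\omega$, we obtain for every state $\omega$ and every $j$
\begin{equation}\label{eq:merge}
\|(\idn-\Pi_0)\sqrt\omega\|_2\le\|(\idn-Q_j)\sqrt\omega\|_2+\|(\idn-P_j)\sqrt\omega\|_2+n^{-1/2}.
\end{equation}

\textbf{C. Permutations.} To a permutation $p$ of $\{1,\dots,l\}$ assign the $l^{2m}\times l^{2m}$ matrix of its action on $2m$-tuples of positions. Apply F3 to the average of these matrices over all $p$. This gives a probability distribution $w$ on a set $\Gamma$ of at most $l^{4m}+1$ permutations with the same average. Thus, if $p$ is drawn from $w$, the image of any $2m$-tuple of distinct positions is uniformly distributed over all such tuples.

Let $U_{p,\hr}$ and $U_{p,\kr}$ be the unitaries on $\hr^{\otimes l}$ and $\kr^{\otimes l}$ that move the $i$-th factor to position $p(i)$. With $\gr:=\gr_0^{\otimes n}\otimes\cc^\Gamma$ and the standard basis $(e_p)$ of $\cc^\Gamma$, set
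\begin{align}
\psi&:=\sum_{p\in\Gamma}\sqrt{w(p)}\,(U_{p,\hr}\otimes\idn)\varphi^{\otimes n}\otimes e_p,\\
\Pi&:=\sum_{p\in\Gamma}(U_{p,\kr}\otimes\idn)\Pi_0(U_{p,\kr}\otimes\idn)^*\otimes\pro{e_p}.
\end{align}
By (\ref{eq:pi0}) we have $\tr_\gr\Pi\le|\Gamma|n\nu2^{-nr}\idn$, which proves (\ref{eq:small}) for $C\ge2\nu$.

Now fix $s^l\in\bS^l$ and write $p(s^l):=(s_{p(1)},\dots,s_{p(l)})$. The projection $\Pi$ is block diagonal in $p$, and $\cn_{s^l}(U_{p,\hr}\,a\,U_{p,\hr}^*)=U_{p,\kr}\,\cn_{p(s^l)}(a)\,U_{p,\kr}^*$ for all $a$. Hence the left-hand side of (\ref{eq:likely}) equals $\tr(\Pi_0\omega)$, where
\begin{equation}
\omega:=\sum_{p\in\Gamma}w(p)\,(\cn_{p(s^l)}\otimes\id)(\pro\varphi^{\otimes n}).
\end{equation}

\textbf{D. Chebyshev's inequality.} Let
\begin{equation}
\bar\cn:=\frac1l\sum_{i=1}^l\cn_{s_i}\in\conv(\fri),\qquad\tau:=(\bar\cn^{\otimes m}\otimes\id)(\pro\varphi)\in\mathfrak S .
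\end{equation}
The marginal $\omega_{bb'}$ of $\omega$ on two different blocks arises by drawing $2m$ positions $i$ without replacement and applying the corresponding channels $\cn_{s_i}$ to $\varphi\otimes\varphi$. Drawing with replacement would give $\tau\otimes\tau$. The first distribution is the second conditioned on the absence of repetitions, and a repetition has probability at most $\binom{2m}2/l\le2m/n$. Therefore
\begin{equation}\label{eq:pairs}
\|\omega_{bb'}-\tau\otimes\tau\|_1\le4m/n .
\end{equation}
Let $X$ be self-adjoint on $\kr^{\otimes m}\otimes\gr_0$ with $\tr(\tau X)=0$. Write $X_b$ for its copy on block $b$ and $\bar X:=\frac1n\sum_bX_b$. Expanding the square and using (\ref{eq:pairs}) for the terms with $b\ne b'$ gives
\begin{equation}\label{eq:variance}
\tr(\omega\bar X^2)\le(1+4m)\|X\|^2/n .
\end{equation}
Choose $j$ such that $\tau$ satisfies (\ref{eq:open}) for $(\sigma_j,u_j)$. For $X=\log\sigma_j-\tr(\tau\log\sigma_j)\idn$, the first condition in (\ref{eq:open}) yields
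\begin{equation}
\idn-P_j\le\{\bar X<-\gamma\}\le\bar X^2/\gamma^2 .
\end{equation}
For $X=(\log\sigma_j')\otimes\idn-\tr(\tau'\log\sigma_j')\idn$, the second yields
\begin{equation}
\idn-Q_j\le\{\bar X>\gamma\}\le\bar X^2/\gamma^2 .
\end{equation}
In both cases $\|X\|\le2\kappa$. Combining (\ref{eq:merge}) and (\ref{eq:variance}), we arrive at
\begin{equation}
1-\tr(\Pi_0\omega)=\|(\idn-\Pi_0)\sqrt\omega\|_2^2\le\frac1n\Big(\frac{4\kappa\sqrt{1+4m}}\gamma+1\Big)^2 .
\end{equation}
The constant depends neither on $n$ nor on $s^l$, so (\ref{eq:likely}) follows.
\end{proof}

\begin{corollary}\label{cor:direct}
For every AVQC $\fri$ and every $m\in\nn$ we have $\A_{\textup{det}}(\fri)\ge I_m(\fri)/m$, even if only isometric encoders are allowed.
\end{corollary}

\begin{proof}
Rate zero is achieved with $k=1$, so assume $I_m(\fri)>0$ and take $0<r'<r<I_m(\fri)$. Let $l=nm$.

Choose a maximal subset $\fri_l\subset\fri$ whose elements have pairwise diamond distance greater than $l^{-2}$. Channels have diamond norm one, so comparing volumes of balls in dimension $d$ gives $|\fri_l|\le(1+2l^2)^d$. Let $\frt$ consist of all $l$-fold tensor products of members of $\fri_l$. Then $\ln|\frt|=O(l\log l)$. By maximality and a telescoping sum, every $\cn_{s^l}$ is within diamond distance $1/l$ of a member of $\frt$.

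Apply Theorem \ref{thm:oneshot} to $\frt$, with $\psi$ and $\Pi$ from Theorem \ref{thm:typical} and
\begin{equation}
\lambda=C\,l^{4m+1}2^{-nr},\qquad\eps=C/n,\qquad k=\lceil2^{nr'}\rceil .
\end{equation}
Here $t=O(l\log l)$ and $r'<m\log\dim\hr$, so the assumptions of that theorem hold for large $n$. Also $t^2k\lambda$ tends to zero exponentially fast. We obtain a deterministic code with an isometric encoder whose fidelity is $1-O(1/l)$ uniformly on $\frt$. Passing from $\frt$ to an arbitrary $\cn_{s^l}$ lowers the fidelity by at most $1/l$.

If the block length is not a multiple of $m$, the sender puts a fixed pure state into the fewer than $m$ surplus channel uses and the receiver discards their outputs. This preserves both the fidelity and the isometry of the encoder. Hence $r'/m$ is achievable, and we let $r'\nearrow I_m(\fri)$.
\end{proof}

\section{Conclusion}

The quantum Ahlswede dichotomy follows from Carath\'eodory's theorem, Chebyshev's inequality, a tail bound for Gaussian quadratic forms and standard entropy inequalities. The proof also removes the exceptional case: for every AVQC with finite-dimensional input and output, deterministic codes with isometric encoders achieve the random entanglement transmission capacity. For finite AVQCs it follows, as Boche and N\"otzel pointed out \cite[Remark 3]{bn}, that symmetrizability forces $\A_{\textup{random}}(\fri)=0$ and that $\A_{\textup{det}}$ is continuous.

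The argument gives an error of order $1/l$, whereas the random codes of \cite{abbn} have exponentially small error. It also uses that the adversary's choices admit a net of size $2^{O(l\log l)}$. A jammer who may feed entangled states into the channel, as in \cite{bdnw}, has in general no such net, and we make no claim about that model.

\end{document}
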